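# Gradual and abrupt loss of stability in a Bertrand duopoly game with differentiated products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Bertrand duopoly in which consumers have a CES utility function with substitutability degree $\alpha\in(0,1)$, costs are linear, and each firm moves its price along its profit gradient. We ask whether the loss of stability is gradual or abrupt. The equilibrium can lose stability only through a period-doubling bifurcation. We prove that this bifurcation is supercritical for all marginal costs and all adjustment speeds if and only if $\alpha\in[3/5,5/7]\cup[6/7,1)$. With equal speeds, it can be subcritical if and only if $5/7<\alpha<6/7$. In this window we also prove a collapse of prices. Given $\varepsilon>0$, suppose that the cost ratio is sufficiently large and that the common speed lies between its critical value and twice that value. Then almost every orbit starting near the equilibrium takes the price of the low-cost firm below $\varepsilon$ times its equilibrium level.

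## 1 Introduction

The oligopoly models of Cournot [6] and Bertrand [4] become dynamical systems once firms revise their decisions step by step, and Puu [15] showed that even a duopoly can then be chaotic. Much of the later literature locates the parameter values at which the equilibrium becomes unstable. Fanti and Gori [7] did this for a Bertrand duopoly with linear demands. Ahmed et al. [3] derived the demands from a CES utility function and observed period doubling numerically. Agliari et al. [2] studied the Cournot game with the same utility function.

The closest work to ours is that of Li and Li [12], who analyzed the model of [3] by symbolic computation. They obtained exact stability conditions for the substitutability degrees $\alpha=1/2$ and $\alpha=1/3$. From simulations with unequal costs, they also reported a sudden passage from equilibrium to disorder, which they attributed to a Neimark-Sacker bifurcation of the equilibrium.

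This report raises a question that stability conditions cannot answer: *for which substitutability degrees can this market lose its stability abruptly?* After a supercritical bifurcation, prices oscillate with small amplitude, and the equilibrium remains a good approximation. After a subcritical one, no attractor is left near the equilibrium. For Cournot games, Agliari et al. [1] studied a subcritical Neimark-Sacker bifurcation, and Ueda [16] observed a 3-cycle coexisting with a stable equilibrium. The direction of period doubling has also been studied for gradient descent on a single objective function [5, 9, 13]. To our knowledge, it has not been determined for the present game with unequal costs.

In this paper, we answer the question for every $\alpha\in(0,1)$. An elementary computation first shows that the equilibrium never undergoes a Neimark-Sacker bifurcation, so the explanation in [12] has to be revised. Abrupt transitions nevertheless exist. Our main results, Theorems 2 and 3, give the following classification.

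| Is subcritical period doubling possible? | $(0,\frac35)$ | $[\frac35,\frac57]$ | $(\frac57,\frac67)$ | $[\frac67,1)$ |
|---|---|---|---|---|
| arbitrary costs and speeds | yes | no | yes | no |
| arbitrary costs, equal speeds | no | no | yes | no |

Every subcritical case requires one firm to earn more than five sixths of the revenue. For $5/7<\alpha<6/7$, Theorem 4 describes what follows the bifurcation. If the cost ratio is large enough, the price of the dominant firm falls below any prescribed fraction of its equilibrium level, already at the critical speed.

Section 2 sets up the model. Section 3 reduces the direction of the bifurcation to the sign of a quartic form, and Section 4 determines this sign. The price collapse is proved in Section 5. Section 6 gives numerical examples, and Section 7 concludes.

## 2 Model

Consumers maximize $q_1^\alpha+q_2^\alpha$ subject to $p_1q_1+p_2q_2=1$. Put
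$$\beta=\frac{\alpha}{1-\alpha},\qquad b=1+\beta .$$
The values $\alpha=3/5,\ 5/7,\ 6/7$ correspond to $\beta=3/2,\ 5/2,\ 6$. The revenue share of firm $i$ is $S_i=p_{-i}^\beta/(p_1^\beta+p_2^\beta)$. With marginal cost $c_i>0$, its profit is $\Pi_i=(1-c_i/p_i)S_i$. The iteration map of [3] and [12, Eq. (3)] is
$$p_i'=p_i+k_i\frac{\partial\Pi_i}{\partial p_i}=p_i+k_i\frac{S_i}{p_i^2}\big[c_i-\beta S_{-i}(p_i-c_i)\big],\qquad i=1,2. \tag{1}$$
Here $k_i>0$ is the adjustment speed, and a prime on a state variable denotes its next value. The map is defined for positive prices.

Uniqueness of the equilibrium is known for such pricing games [8, 14]. We need the following parametrization by the equilibrium shares $s=S_1$ and $t=S_2=1-s$.

**Proposition 1.** *Map (1) has exactly one positive equilibrium. With $e_1=1+\beta t$ and $e_2=1+\beta s$, it is determined by*
$$p_1^*=\frac{c_1e_1}{\beta t},\qquad p_2^*=\frac{c_2e_2}{\beta s},\qquad \frac{c_2}{c_1}=\Big(\frac st\Big)^{1/\beta}\frac{s(1+\beta t)}{t(1+\beta s)}. \tag{2}$$
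*Moreover, $s\ge t$ if and only if $c_1\le c_2$, and $t\to0$ as $c_2/c_1\to\infty$.*

*Proof.* The first two equations say that the brackets in (1) vanish. The third then says that $s/t=(p_2^*/p_1^*)^\beta$. Its right-hand side increases strictly from $0$ to $\infty$ on $0<s<1$, and equals $1$ at $s=1/2$. ∎

Introduce the relative deviations $u_i=p_i/p_i^*-1$, and let $w=\beta\ln\frac{1+u_1}{1+u_2}$. Then $S_1=s/(s+te^w)$ and $S_2=t/(t+se^{-w})$. Hence (1) becomes
$$u_i'=u_i-\frac{a_i}{b}\,\frac{F_i}{W_i},\qquad a_i=\frac{k_i\,b\,\beta\,st}{e_i\,(p_i^*)^2}, \tag{3}$$
where
$$F_1=e_1u_1+s(1-e^{-w}),\qquad F_2=e_2u_2+t(1-e^{w}),$$
$$W_i=(s+te^w)(t+se^{-w})(1+u_i)^2 .$$
Since $a_1/a_2=(k_1e_2/k_2e_1)(s/t)^{2/\beta}$, we have
$$a_1/a_2\ge(s/t)^{2/\beta}\qquad\text{if } c_1\le c_2\text{ and }k_1\ge k_2. \tag{4}$$

## 3 Local Stability and Bifurcations

### 3.1 The type of the bifurcation

The Jacobian matrix of (3) at the equilibrium is
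$$J=\begin{bmatrix}1-a_1&\alpha s\,a_1\\ \alpha t\,a_2&1-a_2\end{bmatrix}.$$
Its eigenvalues are $1-\Lambda_\pm$, where
$$\Lambda_\pm=\tfrac12\Big(a_1+a_2\pm\sqrt{(a_1-a_2)^2+4\alpha^2st\,a_1a_2}\Big).$$
We write $\Lambda=\Lambda_+$. It is homogeneous of degree one in $(k_1,k_2)$.

**Theorem 1.** *The equilibrium is locally asymptotically stable if $\Lambda<2$ and unstable if $\Lambda>2$. At $\Lambda=2$, one eigenvalue is $-1$ and the other lies in $(-1,1)$. The equilibrium undergoes no fold or Neimark-Sacker bifurcation.*

*Proof.* The numbers $\Lambda_\pm$ are real, and their product $(1-\alpha^2st)a_1a_2$ is positive. Hence
$$0<\Lambda_-<\min(a_1,a_2)\le\max(a_1,a_2)<\Lambda<a_1+a_2 . \tag{5}$$
So the eigenvalues are real, distinct and smaller than $1$. ∎

*Remark 1.* The candidates for a Neimark-Sacker bifurcation in [12, Propositions 2 and 4] come from the equation $\det J=1$. At such points, the equilibrium is a saddle with reciprocal real eigenvalues.

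We call the speeds *critical* if $\Lambda=2$. By (5), the eigenvector for $-1$ can then be written as $(x,-y)$ with $x,y>0$, and
$$\frac2{a_1}=1+\alpha s\frac yx,\qquad \frac2{a_2}=1+\alpha t\frac xy. \tag{6}$$
Conversely, for given $\alpha,c_1,c_2$, every ratio $y/x>0$ defines a pair of critical speeds through (6).

### 3.2 The direction of the bifurcation

Fix critical speeds and multiply both by $1+\tau$. We use the standard normal form for period doubling [11, Chapters 4 and 5]. On an attracting center manifold, the map is smoothly conjugate to
$$\zeta\mapsto-(1+2\tau)\zeta+\ell(\tau)\zeta^3+O(\zeta^4).$$
The small 2-cycles form one branch, along which $2\tau=\ell(0)\zeta^2+O(\zeta^3)$.

If $\ell(0)>0$, the bifurcation is *supercritical*. For small $\tau>0$, orbits starting near the equilibrium stay near it, and there is an attracting 2-cycle with amplitude of order $\sqrt\tau$. If $\ell(0)<0$, it is *subcritical*. The small 2-cycle then exists for $\tau<0$ and is unstable, and there is no attractor near the equilibrium for small $\tau\ge0$.

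To compute the sign of $\ell(0)$, put
$$\sigma=s-t,\qquad z=st,\qquad \Delta=b^2-\beta^2z>0 .$$
A tilde denotes the exchange of $(s,x)$ with $(t,y)$.

**Lemma 1.** *The coefficient $\ell(0)$ has the sign of the quartic form $Q$ given by*
$$6\Delta Q=tb\,R_0\,x^4+t\beta\,R_1\,x^3y+3\beta\,R_2\,x^2y^2+s\beta\,\tilde R_1\,xy^3+sb\,\tilde R_0\,y^4, \tag{7}$$
*where the polynomials $R_0,R_1,R_2$ are listed in the Appendix.*

*Proof.* We separate the center of a 2-cycle from its amplitude, a standard device that is also used in [13]. Write its two points as $\ln(1+u_i^\pm)=\xi_i\pm\delta_i$. Along the branch, with an amplitude parameter $r$,
$$\delta=r(x,-y)+O(r^2),\qquad \xi=O(r^2),\qquad\tau=O(r^2).$$
Let $\lambda_i=2b/a_i$, evaluated at the critical speeds. By (3), the equations of the cycle are
$$F_i(u^\pm)=\pm\frac{\lambda_i}{1+\tau}\,e^{\xi_i}\sinh\delta_i\;W_i(u^\pm). \tag{8}$$
Define
$$\omega=\beta(\delta_1-\delta_2),\qquad \bar w=\beta(\xi_1-\xi_2),\qquad h_i=2\delta_i-\sigma\omega,$$
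$$f_1=b\delta_1-\beta s\delta_2,\qquad f_2=b\delta_2-\beta t\delta_1 .$$
We have $\ln[(s+te^w)(t+se^{-w})]=-\sigma w+zw^2+O(w^3)$. Therefore
$$W_i(u^\pm)=1\pm h_i+L_i+O(r^3),\qquad L_i=2\xi_i-\sigma\bar w+z\omega^2+\tfrac12h_i^2 .$$

Add the two equations (8) and use $\lambda_i\delta_i=f_i+O(r^2)$. Up to $O(r^3)$, this gives
$$\begin{aligned} b\xi_1-\beta s\xi_2&=f_1h_1-\tfrac12e_1\delta_1^2+\tfrac12s\omega^2,\\ b\xi_2-\beta t\xi_1&=f_2h_2-\tfrac12e_2\delta_2^2+\tfrac12t\omega^2 .\end{aligned} \tag{9}$$
Next subtract the two equations (8). The half-differences of $F_1$ and $F_2$ are
$$e_1e^{\xi_1}\sinh\delta_1+se^{-\bar w}\sinh\omega\quad\text{and}\quad e_2e^{\xi_2}\sinh\delta_2-te^{\bar w}\sinh\omega .$$
Dividing by $(1+L_i)e^{\xi_i}\sinh\delta_i/\delta_i$, we obtain
$$\frac{\lambda_i\delta_i}{1+\tau}=f_i-N_i+O(r^4), \tag{10}$$
where
$$\begin{aligned}N_1&=f_1L_1+s\omega\big[\xi_1+\bar w-\tfrac16(\omega^2-\delta_1^2)\big],\\ N_2&=f_2L_2-t\omega\big[\xi_2-\bar w-\tfrac16(\omega^2-\delta_2^2)\big].\end{aligned}$$
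With $\xi$ taken from (9), these are cubic forms in $\delta$.

By (6), the expression $tx(f_1-\lambda_1\delta_1)-sy(f_2-\lambda_2\delta_2)$ vanishes identically in $\delta$. The same combination of the equations (10) therefore yields
$$(t\lambda_1x^2+s\lambda_2y^2)\,\tau=Qr^2+O(r^3),\qquad Q:=\big(txN_1-syN_2\big)\Big|_{\delta=(x,-y)} .$$
Thus $\ell(0)$ has the sign of $Q$. Expanding $Q$ gives (7). The intermediate expressions are recorded in the Appendix. ∎

## 4 Influence of the Substitutability Degree

The three thresholds come from two factorizations at $t=0$:
$$R_0\big|_{t=0}=b^2(2\beta-5)(\beta-6),\qquad R_2\big|_{t=0}=b^3(2\beta-3). \tag{11}$$
The next lemma shows that other market shares produce no further thresholds.

**Lemma 2.** *Let $\beta>0$ and $0<s<1$.*

1. *$R_1\ge16$.*
2. *$R_0>0$ if $\beta\notin(5/2,6)$ or if $s\le5t$.*
3. *$R_2>-9$. Moreover, $R_2>0$ if $\beta\ge3/2$ or if $z\ge1/8$.*

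*Proof.* We use the expansions $R_0=\sum_jA_js^jt^{4-j}$ and $R_1=\sum_jB_js^jt^{5-j}$ from the Appendix.

(1) Subtract the nonnegative quantity $\beta^4s^3(26t^2-12st+2s^2)$ from $R_1$. The coefficient of $s^5$ becomes
$$16+6(\beta^2-2)^2+\beta(41-11\beta^2+6\beta^3).$$
The last bracket has its minimum at $\beta=11/9$, where it is positive. So this coefficient is at least $16$. For $j\le4$, the coefficient of $s^jt^{5-j}$ now has no negative terms, and its constant term is at least $16\binom5j$. Hence $R_1\ge16(s+t)^5=16$.

(2) If $\beta\notin(5/2,6)$, then $A_4=b^2(2\beta-5)(\beta-6)\ge0$. Write
$$R_0=A_4s^2(s^2-st+t^2)+(A_3+A_4)s^3t+(A_2-A_4)s^2t^2+A_1st^3+A_0t^4 .$$
The first summand is nonnegative. In the other four, all monomials of degree at most three in $\beta$ have positive coefficients. Those of degree four add up to $\beta^4t^2(5s^2-st+6t^2)>0$.

If $5/2<\beta<6$, then $A_0,A_1,A_2>0$, $A_3\ge81b^2$ and $A_4\ge-\frac{49}8b^2$. For $s\le5t$ this gives $A_3t+A_4s>0$, and so $R_0>0$.

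(3) For $0<z\le1/4$ we have $9-10z\ge13/2$ and $3+24z-40z^2\le13/2$. Hence $R_2\ge D(z)$, where
$$D(z)=-3-7\beta-3\beta^2+3\beta^3+2\beta^4+z\big(24+69\beta+57\beta^2+\tfrac{13}2\beta^3-\tfrac{13}2\beta^4\big).$$
Both $D(1/8)$ and $D(1/4)$ are nonzero polynomials in $\beta$ with nonnegative coefficients. Further, $D(0)=b^3(2\beta-3)$ is nonnegative for $\beta\ge3/2$. Its minimum, attained at $\beta=7/8$, exceeds $-9$. Since $D$ is affine in $z$, all the claims follow. ∎

### 4.1 Two special cases

We begin with firms of comparable size, which includes the case $c_1=c_2$.

**Proposition 2.** *If $1/6\le s\le5/6$, the bifurcation is supercritical for every $\alpha$ and all critical speeds.*

*Proof.* Here $s\le5t$, $t\le5s$ and $z\ge5/36>1/8$. By Lemma 2, all five coefficients in (7) are positive. ∎

Next, suppose that the low-cost firm adjusts at least as fast as its rival. After relabeling the firms, this covers every market with $k_1=k_2$.

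**Theorem 2.** *Let $c_1\le c_2$, and consider critical speeds with $k_1\ge k_2$.*

1. *If $\alpha\notin(5/7,6/7)$, the bifurcation is supercritical.*
2. *If $5/7<\alpha<6/7$, it is subcritical whenever $c_2/c_1$ exceeds a bound depending only on $\alpha$.*

*Proof.* By (4), (6) and $a_1<2$,
$$1+t\frac xy>\frac2{a_2}>\frac{a_1}{a_2}\ge\Big(\frac st\Big)^{2/\beta}. \tag{12}$$

(1) By Lemma 2, all coefficients in (7) are positive except possibly the middle one. That one is also positive unless $\beta<3/2$ and $s>5t$. In this remaining case, (12) gives $tx>4y$. Therefore
$$t\beta R_1x^3y+3\beta R_2x^2y^2>\beta(64-27)x^2y^2>0,$$
and $Q>0$.

(2) As $t\to0$, (12) gives $y/x=o(t)$, uniformly in the speeds. By (7) and (11),
$$6\Delta Q=tx^4\big[b^3(2\beta-5)(\beta-6)+o(1)\big],$$
which is negative for small $t$. ∎

### 4.2 The general case

**Theorem 3.** *The bifurcation is supercritical for all marginal costs and all critical speeds if and only if*
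$$\alpha\in[3/5,\,5/7]\cup[6/7,\,1).$$
*For every other $\alpha\in(0,1)$ and every sufficiently large $c_2/c_1$, it is subcritical along a nonempty open arc of critical speeds.*

*Proof.* If $\beta\in[3/2,5/2]\cup[6,\infty)$, all five coefficients in (7) are positive by Lemma 2.

Let $5/2<\beta<6$. By (11), $R_0<0$ for small $t$. For each such $t$, we have $Q<0$ when $y/x$ is small enough.

Let $\beta<3/2$. As $t\to0$ with $x$ and $y$ fixed,
$$6\Delta Q\longrightarrow y^2\big[3\beta b^3(2\beta-3)x^2+\beta B_0\,xy+bA_0\,y^2\big].$$
Fix $y/x$ so small that this limit is negative. Then $Q<0$ for all small $t$, and the inequality persists for nearby values of $y/x$.

In both cases, (6) converts an interval of ratios $y/x$ into an arc of critical speeds. ∎

## 5 $\;5/7<\alpha<6/7$

Subcriticality does not by itself say how far prices move. We now answer this question for large cost ratios. Throughout this section, $5/2<\beta<6$.

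### 5.1 The special case of $t=0$

Map (3) extends smoothly to $t=0$ when $a_1,a_2$ are taken as parameters. The line $u_2=0$ is then invariant. With $a=a_1$, the map on this line is
$$\varphi_a(\zeta)=\zeta+\frac ab\big[(1+\zeta)^{-2}-(1+\zeta)^{\beta-1}\big],\qquad\zeta>-1 .$$
Its only fixed point is $0$, with multiplier $1-a$. At $a=2$,
$$\varphi_2(\zeta)=-\zeta+(4-\beta)\zeta^2-\tfrac13(\beta^2-7\beta+18)\zeta^3+O(\zeta^4),$$
so that
$$\varphi_2(\varphi_2(\zeta))=\zeta+d_0\zeta^3+O(\zeta^4),\qquad d_0=\tfrac23(2\beta-5)(6-\beta)>0. \tag{13}$$
This explains the position of the window. The cubic term of $\varphi_2$ always amplifies oscillations. The quadratic term damps them, but it vanishes at $\beta=4$, that is, at $\alpha=4/5$. The next lemma shows that oscillations of every amplitude grow.

**Lemma 3.** *Let $a\ge2$. Then $\varphi_a$ is strictly decreasing, and $|\varphi_a(\varphi_a(\zeta))|>|\zeta|$ whenever $\zeta\ne0$ and $\varphi_a(\zeta)>-1$.*

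*Proof.* Put $X=1+\zeta$ and $q=(\beta-1)(\beta-2)/6$. The function $2X^{-3}+(\beta-1)X^{\beta-2}$ is smallest at $X^{-b}=q$, where it equals $2bq^{3/b}/(\beta-2)$. Since $3/b<1$ and $5/2<\beta<6$,
$$\frac{d\varphi_a}{d\zeta}\le1-\frac{4q^{3/b}}{\beta-2}\le1-\frac{4\min(q,1)}{\beta-2}<0 .$$

Suppose that $X=e^{\xi\pm\delta}$, with $\delta>0$, is a 2-cycle. The two increments have sum zero, so $e^{b\xi}=\cosh2\delta/\cosh((b-2)\delta)$. Their difference then gives
$$\frac a2\cdot\frac{\sinh b\delta}{b\sinh\delta}=(\cosh2\delta)^{3/b}\big(\cosh((b-2)\delta)\big)^{1-3/b}. \tag{14}$$
Let $m=\sqrt{(b^2-1)/3}>1$. Since $7/2<b<7$,
$$\frac3b\cdot4+\Big(1-\frac3b\Big)(b-2)^2=b^2-7b+16<m^2 .$$
The function $v\mapsto\ln\cosh\sqrt v$ is increasing and concave. Hence the right-hand side of (14) is smaller than $\cosh m\delta$.

On the other hand,
$$\sinh\delta\,\cosh m\delta=\sum_{j\ge0}\frac{T_j\,\delta^{2j+1}}{(2j+1)!},\qquad T_j=\frac{(m+1)^{2j+1}-(m-1)^{2j+1}}2>0 .$$
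We have $T_0=1$, $T_1=b^2$, and
$$T_{j+1}=2(m^2+1)T_j-(m^2-1)^2T_{j-1}\le(3m^2+1)T_j=b^2T_j .$$
Thus $T_j\le b^{2j}$, which gives $\cosh m\delta\le\sinh b\delta/(b\sinh\delta)$. Now (14) forces $a<2$. So there is no 2-cycle.

The domain of $\varphi_a\circ\varphi_a$ is an interval containing $0$, and on it $\varphi_a(\varphi_a(\zeta))/\zeta\ne1$ for $\zeta\neq0$. Near $0$ this ratio exceeds $1$, by (13) if $a=2$ and because $(a-1)^2>1$ otherwise. By continuity, it exceeds $1$ throughout. ∎

### 5.2 The general case

We return to the actual duopoly. The condition $2\le\Lambda\le4$ below says that the speeds are between one and two times a pair of critical speeds.

**Theorem 4.** *Let $5/7<\alpha<6/7$ and $0<\varepsilon<1$. There exist $M>1$ and $\rho>0$, depending only on $\alpha$ and $\varepsilon$, with the following property. Suppose that*
$$c_2/c_1\ge M,\qquad k_1\ge k_2,\qquad 2\le\Lambda\le4 .$$
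*Then, for Lebesgue almost every initial point with $|p_i/p_i^*-1|<\rho$ for $i=1,2$, there is a period $n$ in which*
$$p_1(n)<\varepsilon\,p_1^* .$$
*Up to the first such period, $|p_2/p_2^*-1|<\varepsilon$.*

The value $p_1(n)$ may be nonpositive, in which case the orbit leaves the domain of the model.

Continuity alone does not give this theorem from Lemma 3. At critical speeds, the eigenvalues tend to $-1$ and $1$ as $t\to0$, so there is no uniform expansion or contraction. We use a Chetaev-type instability argument on a cusp-shaped region.

*Proof.* Taking $M$ large means taking $t$ small. By (4) and (5), $a_2\to0$ and $\Lambda-a_1\to0$ as $t\to0$. All limits below are uniform in the admissible speeds. The positive constants $C,\theta,\gamma$ depend only on $\alpha$ and $\varepsilon$, and $C$ may change from line to line. Write the eigenvalues as $-\mu=1-\Lambda$ and $\nu=1-\Lambda_-$. For small $t$, we have $1\le\mu\le3$ and $0<\nu<1$.

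*Step 1: coordinates.* Put
$$\kappa_1=\frac{\alpha t\,a_2}{\Lambda-a_2},\qquad\kappa_2=\frac{\alpha s\,a_1}{\mu+\nu}\le4,\qquad\eta=u_2+\kappa_1u_1,\qquad\zeta=u_1-\kappa_2\eta .$$
In the coordinates $(\zeta,\eta)$, the Jacobian matrix at the origin is $\operatorname{diag}(-\mu,\nu)$. Let
$$I=[-1+\varepsilon/2,\ \bar\zeta],\qquad\bar\zeta=1+\varphi_4(-1+\varepsilon/2).$$
By Lemma 3, $\varphi_\Lambda\le\bar\zeta-1$ on $I$.

Consider the rectangle $\zeta\in I$, $|\eta|\le\varepsilon/16$. For small $t$, the quantities $1+u_i$ stay in a fixed compact subset of $(0,\infty)$ on this rectangle. So the derivatives of the map of any fixed order are uniformly bounded there.

Let $g(\zeta)$ be the value of $\zeta'$ on the line $\eta=0$. Then $g(0)=0$, the multiplier of $g$ at $0$ is $-\mu$, and $g-\varphi_\Lambda\to0$ in $C^4(I)$. Since $\partial\zeta'/\partial\eta$ vanishes at the origin,
$$|\zeta'-g(\zeta)|\le C|\eta|\,(|\zeta|+|\eta|). \tag{15}$$
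From (3) we also have $\eta'=\eta-a_2(\Theta\eta+t\Psi)$, where
$$\Theta=\frac{e_2}{bW_2},\qquad\Psi=\frac{1-e^w}{bW_2}-\frac{\kappa_1}t\,\Theta u_1+\frac{\kappa_1}{a_2t}\cdot\frac{a_1F_1}{bW_1}.$$
The function $\Theta$ lies between two positive constants, and $\Psi$ is uniformly bounded in $C^2$. Both $\Psi$ and $\partial\Psi/\partial\zeta$ vanish at the origin, because the origin is fixed and the Jacobian matrix is diagonal. Thus $|\Psi|\le C(|\eta|+\zeta^2)$. For small $t$, it follows that
$$|\eta'|\le(1-2\theta a_2)|\eta|+Ca_2t\,\zeta^2. \tag{16}$$

*Step 2: growth of oscillations.* We claim that, for small $t$,
$$|g(g(\zeta))|\ge|\zeta|+\gamma|\zeta|^3\qquad\text{whenever }\zeta,\ g(\zeta)\in I. \tag{17}$$
If $g(\zeta)=-\mu\zeta+g_2\zeta^2+\cdots$, the quadratic coefficient of $g\circ g$ is $g_2\mu(\mu-1)$. By (13), its cubic coefficient is $d_0+O(\mu-1)+o(1)$. Hence
$$\frac{g(g(\zeta))}{\zeta}-1=(\mu-1)\big(\mu+1+O(\zeta)\big)+\big(d_0+o(1)+O(\zeta)\big)\zeta^2 .$$
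This proves (17) on a fixed neighborhood of $0$. Outside that neighborhood, (17) follows from Lemma 3, compactness in $(\zeta,\Lambda)$, and the uniform convergence of $g-\varphi_\Lambda$ to $0$.

*Step 3: confinement before the collapse.* Fix a small $\eta_0\le\varepsilon/16$, and then take $t$ small. Let $\zeta\in I$ and $|\eta|\le\eta_0$. By (16), $|\eta'|\le\eta_0$. By (15), $|\zeta'-g(\zeta)|\le\varepsilon/4$. Also $g(\zeta)\le\bar\zeta-1/2$. If $u_1'\ge-1+\varepsilon$, then $\zeta'\ge-1+3\varepsilon/4$, and so both $\zeta'$ and $g(\zeta)$ lie in $I$.

Choose $\rho<1-\varepsilon$ so small that the initial points satisfy $\zeta\in I$ and $|\eta|\le\eta_0$. Their orbits stay in this smaller rectangle as long as $p_1\ge\varepsilon p_1^*$. Since $u_2=\eta-\kappa_1u_1$, this proves the assertion about $p_2$.

*Step 4: orbits that never collapse.* Consider such an orbit with $p_1\ge\varepsilon p_1^*$ in all periods. Put
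$$V(\zeta)=|\zeta|+|g(\zeta)|,\qquad K=\{(\zeta,\eta):|\eta|\le\chi V(\zeta)^2\},$$
where $0<\chi\le1$. The function $V$ is uniformly Lipschitz on $I$, and $|\zeta|\le V(\zeta)\le C|\zeta|$. By (17), $V(g(\zeta))\ge V(\zeta)+\gamma|\zeta|^3$. On $K$, the error in (15) is at most $C\chi|\zeta|^3$. We can therefore fix $\chi$, independently of $t$, so that
$$V(\zeta')\ge V(\zeta)+\tfrac\gamma2|\zeta|^3 \tag{18}$$
at every point of the orbit in $K$. For small $t$, (16) gives
$$|\eta'|\le(1-2\theta a_2)|\eta|+\theta a_2\,\chi V(\zeta)^2. \tag{19}$$

By (18) and (19), an orbit that enters $K$ remains in $K$. If it entered at a point other than the origin, (18) would increase $V$ by at least a fixed positive amount in every period. This is impossible because $V$ is bounded on $I$.

Hence the orbit either lands on the origin or never meets $K$. In the second case, (19) gives $|\eta'|\le(1-\theta a_2)|\eta|$, while $\zeta^2\le|\eta|/\chi$. In both cases, the orbit converges exponentially to the origin.

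Since $0<\nu<1\le\mu$, the strong stable manifold theorem [10, Section 5] provides a $C^1$ curve on which every exponentially convergent orbit eventually lies. Map (1) is real analytic on the positive quadrant, and its Jacobian determinant is not identically zero. So preimages of null sets are null. The initial points that never collapse lie in the countably many iterated preimages of this curve, and thus form a null set. ∎

## 6 Numerical Examples

The following values are evaluations of the formulas above. No proof depends on them.

**The path reported in [12].** Take $\alpha=1/2$, $k_1=6$, $k_2=12$ and $c_1=0.9$, and let $c_2$ decrease from $1$. Then
$$a_1=\frac{400\,st^3}{27(1+t)^3},\qquad a_2=\frac{800\,t^5}{27\,s(1+s)(1+t)^2}.$$
For $s\le0.37$ we have $a_2>2$. For $s\ge0.37$, the quantities $a_1$, $a_2$ and $st\,a_1a_2$ decrease in $s$, and so does $\Lambda$. Thus stability is lost exactly once, at $s\approx0.380$ and $c_2\approx0.396$. By Proposition 2, this is a supercritical period doubling.

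The initial point $(0.5,0.8)$ used in [12] is sent to $p_1\approx16$ in one step. A long transient may therefore account for the reported picture, although we have not repeated that simulation.

**A subcritical bifurcation with equal speeds.** Take $\alpha=5/6$ and $c_2/c_1=2432/193\approx12.6$. Then $t=1/33$ and $p_2^*=2p_1^*$. With $k_1=k_2$, equation (6) gives $y/x\approx0.00131$. For $x=1$, the first three terms of (7) are approximately $-4.88$, $1.24$ and $0.04$. The other two add up to less than $0.001$, so $Q<0$.

**A subcritical bifurcation at $\alpha=1/2$.** Take $t=10^{-4}$, $x=1$ and $y=1/20$. Then $6\Delta Q\approx-0.011$. The cost ratio here is about $5\cdot10^7$, far more extreme than in the previous example.

## 7 Concluding Remarks

We determined for which substitutability degrees the CES Bertrand duopoly with gradient adjustment can lose its stability abruptly. The answer is not monotone in $\alpha$. It consists of the two windows $(0,3/5)$ and $(5/7,6/7)$, and both require a dominant firm. The first also requires the small firm to adjust faster than the large one. The second occurs with equal speeds, and for sufficiently unequal costs the market then passes directly from a stable equilibrium to a collapse of the dominant firm's price.

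Two questions remain open. Our proof gives no explicit value for the cost ratio $M$ in Theorem 4, and we have not determined where orbits go after the subcritical bifurcation when $\alpha<3/5$.

## Appendix

Recall that $s+t=1$, $z=st$ and $\sigma=s-t$. The polynomials in (7) are
$$R_0=\sum_{j=0}^4A_js^jt^{4-j},\qquad R_1=\sum_{j=0}^5B_js^jt^{5-j},$$
$$R_2=b^3(2\beta-3)+z\big[24+69\beta+(57+14z)\beta^2+(9-10z)\beta^3-(3+24z-40z^2)\beta^4\big],$$
where
$$\begin{aligned}
A_0&=30+93\beta+96\beta^2+39\beta^3+6\beta^4,\\
A_1&=120+322\beta+277\beta^2+68\beta^3-\beta^4,\\
A_2&=180+408\beta+264\beta^2+59\beta^3+7\beta^4,\\
A_3&=120+222\beta+81\beta^2+17\beta^3-2\beta^4,\\
A_4&=30+43\beta-2\beta^2-13\beta^3+2\beta^4,\\[4pt]
B_0&=24+78\beta+96\beta^2+54\beta^3+12\beta^4,\\
B_1&=136+479\beta+516\beta^2+193\beta^3+20\beta^4,\\
B_2&=304+1010\beta+992\beta^2+286\beta^3,\\
B_3&=336+936\beta+796\beta^2+222\beta^3+26\beta^4,\\
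B_4&=184+368\beta+200\beta^2+64\beta^3-12\beta^4,\\
B_5&=40+41\beta-24\beta^2-11\beta^3+14\beta^4 .
\end{aligned}$$

To verify (7), solve (9) at $\delta=(x,-y)$. This gives $\xi_2=\tilde\xi_1$ and
$$\begin{aligned}2\Delta\xi_1={}&\big[b^2(3+(2-3s)\beta)+z(4s-1)\beta^3\big]x^2\\&+2\beta\big[1+(2+s-2s^2)\beta+t(1+2s^2)\beta^2\big]xy+bs\beta\big[3+(1+t)\beta\big]y^2 .\end{aligned}$$
Collecting the terms of $txN_1-syN_2$ that contain $\xi$, we find $Q=\xi_1P+\xi_2\tilde P+Q_0$, where
$$P=tb(2+t\beta)x^2+z\beta(3-2\sigma\beta)xy-s\beta(\sigma+s\beta)y^2,$$
$$6Q_0=C_0x^4+C_1x^3y+C_2x^2y^2+\tilde C_1xy^3+\tilde C_0y^4,$$
and
$$\begin{aligned}
C_0&=tb\big[12+(12-23s)\beta+(3-7s+6s^2)\beta^2\big],\\
C_1&=t\beta\big[12-11s+(18-24s-12s^2)\beta+(6-10s+12s^3)\beta^2\big],\\
C_2&=3\beta^2\big[1-2z+(1-8z^2)\beta\big].
\end{aligned}$$
Multiplying out and using $s+t=1$ yields (7).

## References

[1] A. Agliari, L. Gardini, and T. Puu. Global bifurcations in duopoly when the Cournot point is destabilized via a subcritical Neimark bifurcation. *International Game Theory Review*, 8:1–20, 2006.

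[2] A. Agliari, A. Naimzada, and N. Pecora. Nonlinear dynamics of a Cournot duopoly game with differentiated products. *Applied Mathematics and Computation*, 281:1–15, 2016.

[3] E. Ahmed, A. A. Elsadany, and T. Puu. On Bertrand duopoly game with differentiated goods. *Applied Mathematics and Computation*, 251:169–179, 2015.

[4] J. Bertrand. Théorie mathématique de la richesse sociale. *Journal des Savants*, 499–508, 1883.

[5] L. Chen and J. Bruna. Beyond the edge of stability via two-step gradient updates. arXiv:2206.04172, 2022.

[6] A. A. Cournot. *Recherches sur les principes mathématiques de la théorie des richesses*. Hachette, 1838.

[7] L. Fanti and L. Gori. The dynamics of a Bertrand duopoly with differentiated products and bounded rational firms revisited. MPRA Paper 33268, 2011.

[8] G. Gallego, W. T. Huh, W. Kang, and R. Phillips. Price competition with the attraction demand model: existence of unique equilibrium and its stability. *Manufacturing & Service Operations Management*, 8:359–375, 2006.

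[9] E. Gan. A bifurcation theory framework for gradient descent on the edge of stability. arXiv:2606.15551, 2026.

[10] M. W. Hirsch, C. C. Pugh, and M. Shub. *Invariant Manifolds*. Lecture Notes in Mathematics 583. Springer, 1977.

[11] Y. A. Kuznetsov. *Elements of Applied Bifurcation Theory*. Springer, third edition, 2004.

[12] X. Li and B. Li. A Bertrand duopoly game with differentiated products reconsidered. arXiv:2301.01007, 2023.

[13] E. Litman. The origin of edge of stability. arXiv:2604.20446, 2026.

[14] V. Nocke and N. Schutz. Multiproduct-firm oligopoly: an aggregative games approach. *Econometrica*, 86:523–557, 2018.

[15] T. Puu. Chaos in duopoly pricing. *Chaos, Solitons & Fractals*, 1:573–581, 1991.

[16] M. Ueda. Effect of information asymmetry in Cournot duopoly game with bounded rationality. arXiv:1809.10865, 2018.
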